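# An operator monotone calculus for Gaussian samples

Claude

*Autonomous unpublished manuscript*

### Which functions of an unknown covariance matrix can a nonlinearity produce?

**Abstract.** Let $X_1,\dots,X_m\in\mathbb R^n$ be independent samples of $N(0,\Sigma)$, where the positive definite matrix $\Sigma$ is unknown. We ask for which $f:(0,\infty)\to(0,\infty)$ a fixed, possibly randomized, function of these samples has exactly the law $N(0,f(\Sigma))$ for every $\Sigma$. We show that finitely many samples suffice in every dimension if and only if $f$ is operator monotone. In that case the least number of samples is $n$, unless $f$ is affine. The lower bound comes from Price's theorem. For $0<\alpha<1$, producing $k$ independent samples of $N(0,\Sigma^\alpha)$ takes exactly $n-1+\lceil k\alpha\rceil$ samples.

The characterization extends to functions of several unknown covariance matrices which respect direct sums and orthogonal conjugation, such as the geometric mean. There we bound the number of samples by a polynomial in the dimension. Our results concern existence and do not provide efficient algorithms.

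## 1 Introduction

Price's theorem describes how the output of a nonlinearity depends on the covariance of its Gaussian input. Usually the output covariance is a nonlinear function of the input covariance, and the output is no longer Gaussian. We ask which changes of covariance are possible if the output has to remain Gaussian. The answer is stated below. Section 2 relates it to earlier work, Section 3 treats an example, and Sections 4 and 5 contain the proofs.

### 1.1 Our results

Write $\mathrm{Sym}_n$ for the real symmetric $n\times n$ matrices, $\mathrm{Sym}_n^+$ for the positive definite ones, and $A\le B$ if $B-A$ is positive semidefinite. A function $f:(0,\infty)\to(0,\infty)$ acts on $\mathrm{Sym}_n^+$ through the eigenvalues. It is *operator monotone* if $A\le B$ implies $f(A)\le f(B)$ in every dimension. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ shows that Hermitian matrices give the same notion, and likewise for operator concavity.

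Let $X\in\mathbb R^{n\times m}$ have independent $N(0,\Sigma)$ columns, and let $U$ be uniform on $[0,1]$ and independent of $X$. Define $m_{n,k}(f)$ as the least $m\ge1$ for which there is a Borel map
$$g:\mathbb R^{n\times m}\times[0,1]\to\mathbb R^{n\times k}$$
such that, **for every** $\Sigma\in\mathrm{Sym}_n^+$, the columns of $g(X,U)$ are independent with law $N(0,f(\Sigma))$. If there is no such $m$, put $m_{n,k}(f)=\infty$. For affine $f$ we have $m_{n,1}(f)=1$, since one can scale the input and add Gaussian noise.

**Theorem 1.** *Let $f:(0,\infty)\to(0,\infty)$ be arbitrary. Then $m_{n,1}(f)<\infty$ for all $n$ if and only if $f$ is operator monotone. If $f$ is operator monotone and not affine, then*
$$m_{n,1}(f)=n\qquad\text{for all }n.$$

Further outputs are cheaper than the first one.

**Theorem 2.** *Let $0<\alpha\le1$, and suppose that $f^{1/\alpha}$ is operator monotone. Then, for all $n,k\ge1$,*
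$$m_{n,k}(f)\le n-1+\lceil k\alpha\rceil .$$
*Equality holds if $f(t)=O(t^\alpha)$ as $t\downarrow0$ and $f$ is not of the form $f(t)=ct$.*

A *matrix function of $d$ variables* is a family of maps $F:(\mathrm{Sym}_n^+)^d\to\mathrm{Sym}_n^+$, one for each $n$, such that
$$F(A\oplus B)=F(A)\oplus F(B),\qquad F(OAO^T)=OF(A)O^T\quad\text{for orthogonal }O.$$
Operations on tuples, and their order, are componentwise. We call $F$ operator monotone if $A\le B$ implies $F(A)\le F(B)$.

**Theorem 3.** *For a matrix function $F$ of $d$ variables, the following are equivalent.*

1. *$F$ is operator monotone.*
2. *For each $n$ there are $m$ and a Borel map $g$ such that*
$$g(X^{(1)},\dots,X^{(d)},U)\sim N\big(0,F(\Sigma_1,\dots,\Sigma_d)\big)\qquad\text{for all }\Sigma_1,\dots,\Sigma_d\in\mathrm{Sym}_n^+ .$$
*Here $X^{(i)}$ consists of $m$ samples of $N(0,\Sigma_i)$, and all samples and $U$ are independent.*

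*If these conditions hold, one can take $m=2^{13}N^3$, where $N=dn(n+1)/2$.*

*Remark.* If $m\ge2$, the variable $U$ is not needed. Indeed, by Lemma 5 below, $g$ can be chosen to depend on $X$ only through $XX^T$. The law of $X$ is invariant under $X\mapsto XO$. Hence the direction of the first row of $X$ is uniform on the sphere of $\mathbb R^m$ and independent of $XX^T$, and it can be used to generate $U$.

We do not claim that the bound in Theorem 3 is optimal. Nor do we characterize the admissible functions in a single fixed dimension.

### 1.2 Relevance for Price's theorem

For a tempered distribution $G$ on $\mathbb R^n$, let $\Phi_G(\Sigma)=\langle G,\phi_\Sigma\rangle$, where $\phi_\Sigma$ is the density of $N(0,\Sigma)$. Let $\nabla$ be the symmetric matrix of operators $\nabla_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial\Sigma_{ij}$, so that $\nabla e^{\operatorname{tr}\Sigma S}=Se^{\operatorname{tr}\Sigma S}$ for symmetric $S$. Price's theorem [Pr], in the general form proved by Voigtlaender [V], says that $\Phi_G$ is smooth and
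$$2\nabla_{ij}\Phi_G=\Phi_{\partial_i\partial_jG}.\tag{1.1}$$

Our question concerns changes of variables in these functions. If $g$ produces $N(0,f(\Sigma))$ and $G$ is bounded, then
$$\Phi_G(f(\Sigma))=\mathbb E\big[G(g(X,U))\big].$$
Thus $\Phi_G\circ f$ is again a Gaussian expectation, of a nonlinearity with the same bounds as $G$. When $m<n$, formula (1.1) forces all such expectations to solve the equation $\det(\nabla)\Phi=0$, and this excludes every non-affine $f$. Theorem 1 says that all operator monotone functions become possible as soon as this equation disappears.

For instance, $n$ samples of $N(0,\Sigma)$ yield an exact sample of $N(0,\Sigma^{1/2})$ or of $N(0,\log(I+\Sigma))$, although they do not determine $\Sigma$. Theorem 3 applies to all Kubo–Ando means [KA]. It also applies to the Karcher mean, which is monotone by [LL].

## 2 Comparison with the classical results

To our knowledge, the question above has not been studied before. The closest work falls into four groups.

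- **Maps preserving normality.** Basu and Khatri [BK] and Nabeya and Kariya [NK] proved rigidity theorems for bijections which take families of normal laws to normal laws. Dharamshi et al. [D] showed that a single multivariate Gaussian with unknown covariance cannot be split nontrivially into independent pieces. These results concern one observation. The Bernoulli factories of Keane and O'Brien [KO] answer a question like ours for coins, with a random number of tosses.

- **Dimension one.** For $n=1$, the constructive part of Theorems 1 and 2 follows from the classical theory of Bernstein functions [SSV], which shows that $e^{-\lambda q}$ is a Laplace transform for positive operator monotone $q$ and $\lambda\ge0$. That argument rests on infinite divisibility, which Wishart laws lack when $n\ge2$.

- **Laplace transforms on cones.** Gindikin's theorem determines the powers of the determinant which are Laplace transforms of positive measures; see Scott and Sokal [SS]. We use its noncentral version [GMM, LM]. The mixture identity in Lemma 6 is a form of the transition formula for Bru's Wishart processes [Br]. Testing positivity against a determinant, as we do for Theorem 2, goes back to Shanbhag [Sh]. Wei [W] proved that sufficiently negative powers of hyperbolic polynomials are completely monotone. Section 5 proves a statement of that kind for different functions, and we claim no novelty for the saddle point method used there.

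- **Loewner's theorem in several variables.** Operator monotone matrix functions are known to be concave and to continue analytically, by work of Pálfia [Pa] and of Pascoe and Tully-Doyle [PT]. We include a proof of the real version that we need. Like [PT], it reduces the problem to one variable.

## 3 An example: powers of the covariance matrix

**Corollary 4.** *Let $n,k\ge1$. Then $m_{n,k}(t^\alpha)=n-1+\lceil k\alpha\rceil$ for $0<\alpha<1$, and $m_{n,k}(t^\alpha)=\infty$ for $\alpha\notin[0,1]$.*

*Proof.* The first claim is a case of Theorem 2. If $m_{n,k}(t^\alpha)$ is finite, Lemma 5 shows that $s\mapsto s^\alpha$ is nondecreasing and concave. ∎

Thus $m\ge n$ samples of $N(0,\Sigma)$ yield $2(m-n+1)$ independent samples of $N(0,\Sigma^{1/2})$, and no more.

For $n=m=1$ the map is explicit. Let $X\sim N(0,t)$ and $Z\sim N(0,I_2)$ be independent, and put
$$Y=\sqrt{2|X|/|Z|}\;Z .$$
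By the classical representation of the Laplace law as a Gaussian mixture, $|Y|^2/2=|X||Z|$ is exponential with mean $\sqrt t$. Since the law of $Y$ is rotation invariant, $Y\sim N(0,\sqrt t\,I_2)$.

## 4 The proofs of Theorems 1 and 2

We first express the problem in terms of Laplace transforms in the inverse covariance matrix. We do so for $d$ matrices, although $d=1$ in Sections 4.2 and 4.3.

### 4.1 Reduction to Laplace transforms

Let $V=(\mathrm{Sym}_n)^d$ and $\mathcal C=(\mathrm{Sym}_n^+)^d$. Put $\langle P,S\rangle=\sum_i\operatorname{tr}P_iS_i$ and $\det P=\prod_i\det P_i$. Let $\mathcal L$ be the set of finite functions on $\mathcal C$ of the form
$$L(P)=\int_{\overline{\mathcal C}}e^{-\langle P,S\rangle}\,\mu(dS),\qquad\mu\ge0 .$$

We use the following standard facts. The measure $\mu$ is unique. Each $L\in\mathcal L$ is real analytic, nonincreasing and log-convex. The class $\mathcal L$ is closed under products. It is also closed under finite pointwise limits, and the measures then converge vaguely. (Boundedness of $L_j(P/2)$ gives tightness of $e^{-\langle P,\cdot\rangle}\mu_j$.) Consequently, if $L_z\in\mathcal L$ depends continuously on a parameter $z$, then its measures form a kernel, and every finite positive mixture of the $L_z$ lies in $\mathcal L$.

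**Lemma 5.** *Let $F:\mathcal C\to\mathrm{Sym}_n^+$ be any map, and put $Q(P)=F(P^{-1})^{-1}$. The following are equivalent.*

1. *A fixed Borel function of $U$ and of $m$ samples from each $N(0,\Sigma_i)$ gives $k$ independent samples of $N(0,F(\Sigma))$, for all $\Sigma\in\mathcal C$.*
2. *For every $y\in\mathbb R^{n\times k}$, the class $\mathcal L$ contains*
$$L_y(P)=(\det P)^{-m/2}\,(\det Q(P))^{k/2}\,e^{-\frac12\operatorname{tr}(y^TQ(P)y)} .$$

*In this case, the function in (1) can be chosen to depend only on $U$ and the matrices $X^{(i)}X^{(i)T}$. Moreover, $Q$ is analytic, monotone and concave, and $F$ is monotone.*

*Proof.* For $x\in(\mathbb R^{n\times m})^d$, put $S(x)=\frac12(x^{(i)}x^{(i)T})_i$. Let $\nu$ be the image of $(2\pi)^{-dnm/2}dx$ under this map. With $P=\Sigma^{-1}$, the law of $S(X)$ is
$$(\det P)^{m/2}e^{-\langle P,S\rangle}\nu(dS).$$

Suppose that $g$ satisfies (1). For a ball $B$ centered at $y$,
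$$(\det P)^{-m/2}\,\mathbb P\big(g(X,U)\in B\big)=(2\pi)^{-dnm/2}\int\mathbb P\big(g(x,U)\in B\big)\,e^{-\langle P,S(x)\rangle}dx$$
belongs to $\mathcal L$. Dividing by the volume of $B$ and shrinking $B$ gives $L_y\in\mathcal L$.

Conversely, let $\mu_y$ represent $L_y$, and put $\Pi(dS,dy)=(2\pi)^{-nk/2}\mu_y(dS)\,dy$. The first marginal of $\Pi$ has Laplace transform $(\det P)^{-m/2}$, so it equals $\nu$. Disintegrating the probability measure $e^{-\langle I,S\rangle}\Pi$, we obtain a Markov kernel $K$ with $\Pi=\nu(dS)K(S,dy)$. Applied to $S(X)$, this kernel produces the density
$$(2\pi)^{-nk/2}(\det P)^{m/2}L_y(P),$$
which is the required one. Every Markov kernel between Euclidean spaces is realized by a Borel function of its argument and $U$.

Finally,
$$\operatorname{tr}(y^TQy)=2\log(L_0/L_y)=-\lim_{t\to\infty}2t^{-2}\log L_{ty}.$$
The middle expression is analytic, and the last one is nondecreasing and concave. Inversion reverses the matrix order, so $F$ is monotone too. ∎

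### 4.2 The upper bound

Fix $\beta=(n-1)/2$. We need measures $\gamma_Y\ge0$ on the positive semidefinite matrices such that
$$(\det P)^{-\beta}e^{\operatorname{tr}YP^{-1}}=\int e^{-\operatorname{tr}PZ}\,\gamma_Y(dZ)\qquad(Y\ge0,\ P\in\mathrm{Sym}_n^+).\tag{4.1}$$
For $n=1$, they are obtained by expanding the exponential.

For $n\ge2$, we use the existence of noncentral Wishart laws [GMM, Theorem 1.3]. It states that for all $\omega\ge0$ and $\varepsilon>0$, the function
$$u\mapsto\det(I+u/\varepsilon)^{-\beta}\exp\big(-\operatorname{tr}\,u(I+u/\varepsilon)^{-1}\omega\big),\qquad u\ge0,$$
is the Laplace transform of a probability measure on the positive semidefinite matrices. Taking $u=P-\varepsilon I$ and $\omega=Y/\varepsilon^2$ gives (4.1) for $P\ge\varepsilon I$. By uniqueness, the resulting measure $\gamma_Y$ does not depend on $\varepsilon$.

The next lemma shows that a single factor $(\det P)^{-\beta}$ suffices for any number of resolvents.

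**Lemma 6.** *If $t_1,\dots,t_\ell\ge0$ and $Y_1,\dots,Y_\ell\ge0$, then*
$$(\det P)^{-\beta}\exp\Big(\sum_{j=1}^\ell\operatorname{tr}Y_j(P+t_jI)^{-1}\Big)\in\mathcal L .$$

*Proof.* Put $R_t=(P+tI)^{-1}$ and $W_t(Y)=(\det R_t)^\beta e^{\operatorname{tr}YR_t}$, both regarded as functions of $P$. By (4.1), $W_t(Y)\in\mathcal L$.

Let $0\le s<t$ and $\tau=t-s$. The matrix
$$B=\tau^{-1}I-R_t=\tau^{-1}(P+sI)R_t$$
is positive definite, and $B^{-1}=\tau I+\tau^2R_s$. Evaluating (4.1) at $B$, with $Y/\tau^2$ in place of $Y$, gives
$$W_s(Y)=\tau^{-n\beta}e^{-\operatorname{tr}Y/\tau}\int W_t(Z)\,e^{-\operatorname{tr}Z/\tau}\,\gamma_{Y/\tau^2}(dZ).$$
Thus $W_s(Y)$ is a positive mixture of the functions $W_t(Z)$, with a mixing measure independent of $P$. This is trivially true for $s=t$ as well.

We prove by induction on $\ell$ that
$$W_s(Y)\prod_{j=1}^\ell e^{\operatorname{tr}Y_jR_{t_j}}\in\mathcal L\qquad\text{whenever }Y\ge0\text{ and }0\le s\le t_1\le\dots\le t_\ell .$$
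The case $\ell=0$ was noted above. For $\ell\ge1$, this function is a positive mixture of the functions $W_{t_1}(Z+Y_1)\prod_{j\ge2}e^{\operatorname{tr}Y_jR_{t_j}}$, to which the induction hypothesis applies. Now take $s=0$ and $Y=0$. ∎

*Proof of the upper bound in Theorem 2.* Put $q(s)=1/f(1/s)$, so that $Q(P)=q(P)$. The function $q^{1/\alpha}$ is positive and operator monotone, and hence so is $q$. The additive and exponential representations of such functions [SSV, Theorems 6.2, 6.10 and 12.17] give
$$q(s)=a+bs+\int_{(0,\infty)}\Big(1-\frac t{s+t}\Big)\sigma(dt),\qquad
\log\frac{q(s)}{q(1)}=\int_0^\infty\Big(\frac1{1+t}-\frac1{s+t}\Big)\xi(t)\,dt,$$
where $a,b\ge0$, $\sigma\ge0$ and $0\le\xi\le\alpha$. With $\xi\equiv1$, the second integral equals $\log s$.

Let $c=\lceil k\alpha\rceil$, $m=n-1+c$ and $Y=\frac12yy^T$. Up to a positive constant, $L_y(P)$ equals
$$e^{-b\operatorname{tr}YP}(\det P)^{-\beta}\exp\bigg(\int_0^\infty\frac{c-k\xi(t)}2\Big(\operatorname{tr}R_t-\frac n{1+t}\Big)dt+\int\big(t\operatorname{tr}YR_t-\operatorname{tr}Y\big)\sigma(dt)\bigg).$$
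Since $c-k\xi\ge0$, each $R_t$ occurs with a positive semidefinite coefficient. Truncate both integrals to $[1/j,j]$ and replace them by Riemann sums. The resulting functions lie in $\mathcal L$ by Lemma 6. Refining the sums and then letting $j\to\infty$ gives $L_y\in\mathcal L$, so Lemma 5 applies. ∎

### 4.3 The lower bounds

Both lower bounds use one computation.

**Lemma 7.** *If $u:(0,\infty)\to(0,\infty)$ is analytic, then on $\mathrm{Sym}_n^+$,*
$$\det(-2\nabla)\big[(\det u(P))^{-1/2}\big]\Big|_{P=sI}=u(s)^{-n/2-1}\,u^{(n)}(s).$$

*Proof.* By homogeneity, assume that $u(s)=1$. Expanding $\exp(-\frac12\operatorname{tr}\log u(sI+H))$ in $H$ shows that the left side is a universal polynomial in $u'(s),\dots,u^{(n)}(s)$. It therefore suffices to treat functions given near $s$ by $u(s+z)=\prod_{j=1}^n(1+c_jz)$ with $c_j>0$, because their derivatives fill a set with nonempty interior in $\mathbb R^n$.

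Let $Z_1,\dots,Z_n\sim N(0,I_n)$ be independent, and put $M=\sum_jc_jZ_jZ_j^T$. For small $H$,
$$(\det u(sI+H))^{-1/2}=\mathbb E\,e^{-\frac12\operatorname{tr}HM}.$$
So the left side equals
$$\mathbb E\det M=c_1\cdots c_n\,\mathbb E\big[\det(Z_1,\dots,Z_n)^2\big]=n!\,c_1\cdots c_n=u^{(n)}(s).\qquad∎$$

*Proof of Theorem 1.* If all $m_{n,1}(f)$ are finite, then $f$ is operator monotone by Lemma 5. Conversely, Section 4.2 with $\alpha=k=1$ gives $m_{n,1}(f)\le n$ for operator monotone $f$.

Suppose now that a map $g$ works with $m<n$ samples. We show that $f$ is affine. By Lemma 5, the function $q(s)=1/f(1/s)$ is analytic and concave. The bounded function $G(x)=\mathbb E\,e^{-|g(x,U)|^2/2}$ satisfies
$$\mathbb E\,G(X)=\det(I+f(\Sigma))^{-1/2}.$$
Let $D$ be the $n\times m$ matrix of operators $\partial/\partial x_{ia}$. Price's formula (1.1) in dimension $nm$, together with the chain rule, gives
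$$\det(2\nabla)\,\mathbb E\,G(X)=\big\langle\det(DD^T)\,G,\ \phi_\Sigma^{\otimes m}\big\rangle=0,$$
because the entries of $D$ commute and $m<n$.

Lemma 7 with $u=1+f$ now gives $f^{(n)}=0$, so $f$ is a polynomial. Since $q$ is positive and concave, $q(s)\ge sq(1)$ for $s\le1$. This means that $f(t)\le tf(1)$ for $t\ge1$. Hence $f$ is affine. ∎

*Proof of the equality in Theorem 2.* Suppose that $m$ samples suffice and that $r:=m-k\alpha<n-1$. The assumption on $f$ and the concavity of $q^{1/\alpha}$ give $q(s)\asymp s^\alpha$ as $s\to\infty$. Put
$$u(s)=s^mq(s)^{-k}\asymp s^r .$$

By Lemma 5, $(\det u(P))^{-1/2}=L_0(P)$ lies in $\mathcal L$. Restricting to matrices $P'\oplus I$ gives the same statement in every dimension $j\le n$. The operator $\det(-2\nabla)$ multiplies a representing measure by $\det(2S)\ge0$. Lemma 7 therefore gives
$$u^{(j)}\ge0\qquad(0\le j\le n).$$
In particular, $u^{(n-1)}$ is nonnegative and nondecreasing. Since $u=o(s^{n-1})$, it vanishes identically. For $n=1$ this is absurd. For $n\ge2$, it shows that $u$ is a polynomial with nonnegative coefficients, of integer degree $r\le n-2$.

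Suppose that $\alpha<1$. We may discard one output, so the same argument applies to $s^mq(s)^{1-k}\asymp s^{r+\alpha}=o(s^{n-1})$. This function is then a polynomial, which is impossible because $r+\alpha$ is not an integer.

Suppose that $\alpha=1$. Then $(s/q(s))^k=u(s)/s^r$ is nonincreasing. By concavity, $s/q(s)$ is nondecreasing. So it is constant, and $f(t)=ct$, which was excluded. ∎

## 5 The proof of Theorem 3

Lemma 5 shows that (2) implies (1). For the converse, let $F$ be operator monotone. Then $Q(P)=F(P^{-1})^{-1}$ is also an operator monotone matrix function. Lemma 6 does not apply to several unknown matrices. Instead we continue $Q$ analytically and show directly that the inverse Laplace transform of $L_y$ is nonnegative.

For $P\in\mathcal C$ and $H\in V$, let $\kappa_1,\dots,\kappa_{dn}$ be the eigenvalues of the matrices $P_i^{-1/2}H_iP_i^{-1/2}$. Put $r=(\sum_j\kappa_j^2)^{1/2}$, and note that $\dim V=N\ge n$.

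**Lemma 8.** *The map $Q$ is concave and extends holomorphically to $\mathcal C+iV$. Let $y\in\mathbb R^n$ and $\theta=\frac12y^TQy$. For all $P\in\mathcal C$ and $H\in V$, there is a measure $\mu\ge0$ on $[-r,r]$ such that*
$$\theta(P+iH)=\theta(P)+i\,D\theta(P)H+\int\frac{\mu(d\lambda)}{1+i\lambda}.\tag{5.1}$$
*Its mass is $|\mu|=-\frac12D^2\theta(P)(H,H)$, and*
$$|\mu|\le r^2\theta(P),\qquad|D\theta(P)H|\le r\,\theta(P).\tag{5.2}$$

*Proof.* **Concavity.** Let $C=\lambda A+(1-\lambda)B$ with $A,B\in\mathcal C$ and $0\le\lambda\le1$. A block rotation conjugates $A\oplus B$ into a tuple with upper left block $C$. This tuple is at most $(C+\varepsilon I)\oplus cI$ for large $c$. Applying $Q$ and comparing upper left blocks gives
$$\lambda Q(A)+(1-\lambda)Q(B)\le Q(C+\varepsilon I).$$
Hence $Q^+(P)=\lim_{\varepsilon\downarrow0}Q(P+\varepsilon I)$ is concave, and so it is continuous. From $Q^+(P-\varepsilon I)\le Q(P)\le Q^+(P)$ we get $Q=Q^+$.

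**Restriction to lines.** Put $\varphi(w)=\theta(P+wH)$ on the interval where $P+wH\in\mathcal C$. If $W$ is symmetric with spectrum in this interval, then diagonalizing $W$ shows that
$$\varphi(W)=\tfrac12(I\otimes y)^T\,Q(I\otimes P+W\otimes H)\,(I\otimes y).$$
Thus $\varphi$ is operator concave, and it is operator monotone if $H\ge0$. The interval contains $(-1/r,1/r)$. The integral representation of operator convex functions [Bh, Theorem V.4.6], after rescaling, gives a finite measure $\mu\ge0$ with
$$\varphi(w)=\varphi(0)+\varphi'(0)w-\int_{[-r,r]}\frac{w^2}{1+\lambda w}\,\mu(d\lambda)\qquad(|w|<1/r).\tag{5.3}$$
For these $w$ we have
$$0\le\varphi(w)\le\varphi(0)+\varphi'(0)w,\qquad0\le\tfrac12\big(\varphi(w)+\varphi(-w)\big)\le\varphi(0)-|\mu|w^2 .$$
Letting $w\to\pm1/r$ gives (5.2). The right side of (5.3) is holomorphic near the imaginary axis, and we define $\theta(P+iH)$ as its value at $w=i$. It remains to prove that this extension is holomorphic. The extension of $Q$ then follows by polarization.

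**Holomorphy.** We use the following case of the cross theorem [JP, Chapter 5]. Suppose that a function on $(0,\infty)^M$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ in each variable, whenever the other variables are fixed and positive. Then it extends holomorphically to
$$\Omega=\Big\{z\in(\mathbb C\setminus\{0\})^M:\ \sum_j|\arg z_j|<\pi\Big\}.$$

Fix $P\in\mathcal C$ and $H\ne0$. Choose a basis $A_3,\dots,A_{N+2}\in\mathcal C$ of $V$ so small that $P'=\frac12(P-\sum_{j\ge3}A_j)$ lies in $\mathcal C$. Choose $\delta>0$ so small that $A_1=P'+\delta H$ and $A_2=P'-\delta H$ lie in $\mathcal C$. The function $z\mapsto\theta(\sum_jz_jA_j)$ is operator monotone on $(0,\infty)$ in each variable. By Loewner's theorem and the cross theorem, it has a holomorphic extension $\tilde\theta$ to $\Omega$.

The map $z\mapsto\sum_jz_jA_j$ has a real affine right inverse $\ell$ with
$$\ell(P+wH)=\Big(1+\frac w{2\delta},\ 1-\frac w{2\delta},\ 1,\dots,1\Big).$$
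Its complexification maps $P+i\mathbb RH$ into $\Omega$. Let $w\in\mathbb R$, and let $(\tilde P,\tilde H)$ be close to $(P,wH)$. Then $z\mapsto\tilde\theta(\ell(\tilde P+z\tilde H))$ is holomorphic near the segment $[0,i]$, and it equals $\theta(\tilde P+z\tilde H)$ for small real $z$. By the identity theorem, equality also holds at $z=i$. So our extension agrees with the holomorphic function $\tilde\theta\circ\ell$ near each point of $P+i\mathbb RH$. ∎

*Proof that (1) implies (2).* Put $T=16N$, $\beta=T^3$ and $m=2\beta=2^{13}N^3$. Fix $y$, and let $\Psi=\beta\log\det+\theta$. By Lemma 5, we must show that
$$L=(\det Q)^{1/2}e^{-\Psi}\in\mathcal L .$$

**Step 1: estimates in $\mathcal C+iV$.** Consider the complex symmetric matrix
$$E=Q(P)^{-1/2}Q(P+iH)Q(P)^{-1/2}-I .$$
Applying (5.1) and (5.2) to all real vectors gives $0\le\operatorname{Re}E\le r^2I$ and $\|\operatorname{Im}E\|\le r+r^2/2$. The eigenvalues of $I+E$ therefore have real part at least $1$ and distance at most $r+\frac32r^2$ from $1$. In particular $\det Q$ has no zeros, so $L$ is holomorphic in $\mathcal C+iV$. Moreover, $a(H)=\det(I+E)^{1/2}$ satisfies
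$$1\le|a(H)|\le(1+2r)^n,\qquad|\arg a(H)|\le\tfrac n2\big(r+\tfrac32r^2\big).\tag{5.4}$$

By (5.1),
$$L(P+iH)=L(P)\,a(H)\,e^{-iD\Psi(P)H-R(H)},$$
where
$$R(H)=\beta\sum_j\big(\log(1+i\kappa_j)-i\kappa_j\big)+\int\frac{\mu(d\lambda)}{1+i\lambda}.$$
Define $\rho\ge r$ by
$$\rho^2=r^2+2|\mu|/\beta=-\beta^{-1}D^2\Psi(P)(H,H).$$
For fixed $P$, this is a Euclidean norm of $H$. We claim that
$$\tfrac\beta2\log(1+\rho^2)\le\operatorname{Re}R\le\tfrac\beta2\rho^2,\qquad|\operatorname{Im}R|\le\tfrac\beta2\rho^3 .\tag{5.5}$$
The upper bound for $\operatorname{Re}R$ follows from $\log(1+x)\le x$. The same inequality gives
$$\operatorname{Re}R\ge\frac\beta2\log(1+r^2)+\frac{|\mu|}{1+r^2}\ge\frac\beta2\log\Big(1+r^2+\frac{2|\mu|}\beta\Big).$$
Finally, $|\operatorname{Im}R|\le\frac\beta3\sum_j|\kappa_j|^3+r|\mu|\le\frac\beta2r\rho^2$. This proves (5.5).

**Step 2: inversion.** By Step 1,
$$|L(P+iH)|\le L(P)(1+2r)^n(1+r^2)^{-\beta/2}.$$
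Hence the integral
$$p(S)=(2\pi)^{-N}\int_VL(P+iH)\,e^{\langle P+iH,S\rangle}\,dH\qquad(S\in V)$$
converges absolutely. It is independent of $P$ by Cauchy's theorem, and real by the symmetry $H\mapsto-H$. Substituting $H=P^{1/2}KP^{1/2}$ gives
$$|p(S)|\le C\,(\det P)^{(n+1)/2-\beta}(\det Q(P))^{1/2}e^{\langle P,S\rangle-\theta(P)},\tag{5.6}$$
with $C$ independent of $P$.

It suffices to show that $p\ge0$ and that $p$ vanishes outside $\mathcal C$. Indeed, a nonnegative Fourier transform of a continuous integrable function is integrable. Fourier inversion then gives $L(P)=\int e^{-\langle P,S\rangle}p(S)\,dS$.

Fix $S$, and consider the convex function $J(P)=\langle P,S\rangle-\Psi(P)$. It tends to $+\infty$ at every boundary point of $\mathcal C$, since $\theta$ is monotone and hence bounded on bounded sets.

**Step 3: if $J$ has no minimizer, then $p(S)=0$.** In this case the closed convex set $\{J\le J(I)\}$ is unbounded. It therefore contains a ray $P_t=I+tA$ with $A\in\overline{\mathcal C}\setminus\{0\}$. The convex function $t\mapsto\langle P_t,S\rangle-\theta(P_t)$ is at most $J(I)+\beta\log\det P_t=O(\log t)$, so it is nonincreasing. Also $\det P_t\ge1+ct$ for some $c>0$, and $\det Q(P_t)=O(t^n)$ by concavity. Letting $t\to\infty$ in (5.6) gives $p(S)=0$.

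**Step 4: if $J$ has a minimizer $P$, then $S\in\mathcal C$ and $p(S)>0$.** Here $S=\beta P^{-1}+\nabla\theta(P)$, which lies in $\mathcal C$ because $\theta$ is monotone. With this choice of $P$, the number $p(S)$ is a positive multiple of
$$\int_V\operatorname{Re}\big(a(H)e^{-R(H)}\big)\,dH .$$

Let $v$ be the volume of the ball $\{\rho\le1/T\}$. On this ball, (5.4) and (5.5) bound the absolute value of the argument of $ae^{-R}$ by $\frac12+\frac nT<1$. The integrand is therefore at least $\frac12e^{-\beta\rho^2/2}$ there. On the smaller ball $\{\rho\le1/(4T)\}$ we have $\beta\rho^2/2\le N/2$. Hence
$$\int_{\rho\le1/T}\operatorname{Re}(ae^{-R})\,dH\ge\tfrac12e^{-N/2}4^{-N}v\ge\tfrac12e^{-2N}v .$$

Everywhere, $|ae^{-R}|\le h(\rho):=(1+2\rho)^n(1+\rho^2)^{-\beta/2}$. For $\rho\ge1/T$,
$$\rho\,\frac d{d\rho}\log\big(\rho^{2N}h(\rho)\big)\le2N+n-\frac{\beta\rho^2}{1+\rho^2}\le3N-\frac T2<0 .$$
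It follows that
$$\int_{\rho>1/T}|ae^{-R}|\,dH\le h(1/T)\int_{\rho>1/T}(T\rho)^{-2N}dH=h(1/T)\,v\le e^{2n/T-T/4}v\le2e^{-4N}v .$$
Since $\frac12e^{-2N}>2e^{-4N}$ for all $N\ge1$, we obtain $p(S)>0$. Thus $L\in\mathcal L$. ∎
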